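\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand\P{\mathbf P}
\newcommand\E{\mathbf E}
\newcommand\F{\mathcal F}
\newcommand\G{\mathcal G}
\newcommand\ind{\mathbf 1}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\title{Kingman's coalescent in a never-empty FIFO queue\\ with impatient customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how a single-server FIFO queue with impatient customers forgets its
initial workload when it cannot empty. The data are bounded, and the interarrival
times are bounded below and uniformly smaller than the service and patience times.
The service times are i.i.d., independent of the other data, with a bounded density
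that is bounded below on some interval. Either the interarrival and patience pairs
are i.i.d., or the patience is constant and the arrivals are otherwise arbitrary.
Distinct trajectories then never couple. We start the queue from all workloads in
a bounded invariant interval, feed it $n$ customers, and count the different sets
of customers that get served among the last $n^\alpha$. This number converges in
law to the number of blocks of Kingman's coalescent at time $\log(1/\alpha)$. As a
consequence, the probability that $n$ steps of Loynes' backwards scheme determine
the workload to within $n^{-\alpha}$ tends to $\prod_{j\ge1}(1-\alpha^j)^3$.
\end{abstract}
\emph{keywords}: Queues with impatience; Stochastic recursions; Backwards scheme;
Synchronization; Kingman's coalescent.\\\\
\emph{subject class (2020)}: Primary: 60K25, Secondary: 60J90; 37H12.

\section{Introduction}

This paper is about the loss of memory in a queue with impatient customers. One
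server works in order of arrival, and customer $t$ leaves unless his service starts
within a time $D_t$. If $\sigma_t$ is his service time and $\xi_t$ is the time
until the next arrival, the workloads found by successive customers satisfy
\begin{equation}\label{eq:rec}
W_{t+1}=\left[W_t+\sigma_t\ind_{\{W_t\le D_t\}}-\xi_t\right]^+ .
\end{equation}

For independent data this recursion is classical \cite{BBH}. Moyal \cite{M08}
considers it for stationary ergodic data, and points out that Loynes' monotonicity
argument \cite{Loynes} does not apply. He gives a necessary condition and a
sufficient condition for the queue to empty infinitely often. Under the latter, the
backwards scheme reaches the stationary workload in finitely many steps. In
\cite{M15} he follows the whole set of possible workloads through the backwards
scheme, and builds stationary solutions when the limit set is finite and non-empty,
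as it is for lattice data.

We ask what this set looks like when even the necessary condition of \cite{M08}
fails, because $\xi$ is always smaller than $\sigma\wedge D$. The map
\eqref{eq:rec} is then a piecewise translation. It has no renovating event and no
local contraction. Under the assumptions listed in the abstract ((H1)--(H3) below),
two trajectories never meet, and they treat infinitely many customers differently.
We show that they nevertheless cluster, and that the limit law does not depend on
the distribution of the data. Let $W^w_n$ be the workload after $n$ customers when
$W_0=w$, let $[0,M]$ be the invariant interval given by (H1), and let $0<\alpha<1$.
For $w\neq w'$,
\[
\P\big[|W^w_n-W^{w'}_n|\le n^{-\alpha}\big]\to1-\alpha,\qquad
\P\Big[\sup_{w,w'\le M}|W^w_n-W^{w'}_n|\le n^{-\alpha}\Big]
\to\prod_{j\ge1}(1-\alpha^j)^3 .
\]
Both formulas come from our main result, Theorem \ref{thm:main}: if initial
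workloads are grouped according to which of the last $n^\alpha$ customers they
serve, the groups form Kingman's coalescent at time $\log(1/\alpha)$. We also find
that, with constant patience, two trajectories disagree on $(1+o(1))\,n/\log n$ of
the first $n$ customers on average (Proposition \ref{prop:K}).

The closest earlier work is that of Gorodetski and Kleptsyn \cite{GK} on random
double rotations of the circle. The mechanism which brings \emph{two} orbits
together is theirs: a gap $x$ lasts for a time of order $1/x$, and $\int_0 dx/x$
diverges. They prove that the image of Lebesgue measure concentrates at a point.
They give no rate, and their theorems do not control all initial points at once; in
fact they conjecture that, in their model, the images of the whole circle decrease
to a Cantor set. The limit $1-\alpha$ is analogous to Erickson's law for the age of
a renewal process with tail of index one \cite{Er}. Kingman's coalescent on a
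logarithmic scale is familiar from planar coalescing random walks
\cite{CG,Cox,GLW}, and we borrow the plan of those proofs: find the law of a pair,
exclude multiple mergers, and bound the number of clusters. Here, however, all
trajectories are driven by the same noise and every cluster eventually breaks up,
so the last two steps need other arguments. We know of no earlier result of this
kind for a queue or for a random piecewise isometry.

Section \ref{sec:prelim} collects some classical facts. Section \ref{sec:model}
contains the assumptions, the main theorem and the estimates for one trajectory. We
treat two trajectories in section \ref{sec:two}, finitely many in section
\ref{sec:finite}, and all of them in section \ref{sec:all}. Section
\ref{sec:appli} draws the consequences for the backwards scheme.

\section{Preliminaries}\label{sec:prelim}

We write $x\wedge y=\min(x,y)$. Intervals of customers, such as $[s,t)$, are
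intervals of integers. The letters $c$ and $C$ denote positive constants that
depend only on the model and may change from line to line.

\emph{Kingman's coalescent} \cite{King} is the Markov process on partitions of
$\{1,2,\dots\}$ that starts from singletons, and in which every pair of blocks
merges at rate one. Let $\Pi^k(u)$ be its restriction to $\{1,\dots,k\}$ at time
$u$, and $\mathcal N(u)$ its number of blocks. For $u>0$, $\mathcal N(u)$ is a.s.
finite, its law is continuous in $u$, and it is the increasing limit of the number
of blocks of $\Pi^k(u)$. By \cite{Tav} and Jacobi's identity, for $0<\alpha<1$,
\begin{equation}\label{eq:jacobi}
\P\big[\mathcal N(\log(1/\alpha))=1\big]
=\sum_{j\ge0}(-1)^j(2j+1)\alpha^{j(j+1)/2}=\prod_{j\ge1}(1-\alpha^j)^3 .
\end{equation}

Let $\sigma_0,\sigma_1,\dots$ be i.i.d. with values in $[b',M]$, where $b'>0$, and
with mean $\mu$. We assume that they have a bounded density $f$, which is bounded
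away from $0$ on some interval $[z-d,z+d]$. We take $0<d\le z/2$. The renewal
density theorem (\cite{Feller}, XI.3) states that $\sum_{k\ge1}f^{*k}(y)\to1/\mu$
as $y\to\infty$. Hence the density of the overshoot of the renewal process above a
high level converges uniformly to that of
\[
\pi(dy)=\mu^{-1}\P[\sigma_0>y]\,dy,\qquad y\ge0 .
\]
Note that $\pi$ has density $1/\mu$ on $[0,b']$. We shall also need the absolute
difference chain $Y_{j}=|Y_{j-1}-\sigma_j|$ on $[0,M]$, for which $\pi$ is known to
be invariant (\cite{Feller}, VI.11, and \cite{Knight}).

\begin{lemma}\label{lem:chain}
For every starting point, every $r\ge1$ and every integrable $g\ge0$,
\[
\Big|\E[g(Y_r)]-\int g\,d\pi\Big|\le Ce^{-cr}\int g(y)\,dy .
\]
\end{lemma}
\begin{proof}
The transition density is at most $2\|f\|_\infty$, so one step turns $g$ into a
function bounded by $C\int g$. It therefore suffices to check Doeblin's condition.
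Let $I=[(z-d)/2,(z+d)/2]$. The transition density from $y\in I$ to $y'\in I$ is at
least $f(y+y')\ge c$. From $y>z$, a step with $\sigma\in[z-d,z]$ lowers $y$ by at
least $z/2$. From $y\in[0,z]\setminus I$, a step in which $\sigma-z$ has the sign of
$y-z/2$ and modulus in $[d/4,d/2]$ lowers $|y-z/2|$ by at least $d/4$. So the chain
reaches $I$ in a bounded number of steps with probability at least $c$, and it can
stay there.
\end{proof}

\section{The model}\label{sec:model}

\subsection{Assumptions and main result}

The following hypotheses are in force throughout.
\begin{itemize}
\item[(H1)] There are constants $0<a\le b<b'$ and $M$ such that, for all $t$,
$a\le\xi_t\le b$, $\ \sigma_t\wedge D_t\ge b'$ and $\sigma_t+D_t\le M$.
\item[(H2)] The sequence $\{\sigma_t\}$ is as in section \ref{sec:prelim}, and is
independent of $\{(\xi_t,D_t)\}$.
\item[(H3)] Either (a) the pairs $(\xi_t,D_t)$ are i.i.d., or (b) the $D_t$ are
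equal to a constant and $\{\xi_t\}$ is any sequence satisfying (H1).
\end{itemize}
By (H1), the interval $[0,M]$ is invariant under \eqref{eq:rec}, and the positive
part in \eqref{eq:rec} never acts. Some assumption like (H2) is needed: with
constant service times, the difference of two workloads is constant modulo
$\sigma$.

A \emph{trajectory} is a solution of \eqref{eq:rec} in $[0,M]$, and $W^w$ is the
one with $W_0=w$. All trajectories use the same input. A trajectory \emph{accepts}
customer $t$ if $W_t\le D_t$, and \emph{refuses} him otherwise. Its \emph{word} on
$[t,n)$ is the sequence $(\ind_{\{W_r\le D_r\}})_{t\le r<n}$. Let $N(t,n)$ be the
number of different words on $[t,n)$ of the $W^w$, $w\in[0,M]$, and let
\[
H_n=\{W^w_n:\ w\in[0,M]\}.
\]
Given $k$ trajectories, let $\mathcal P_n(\alpha)$ be the partition of
$\{1,\dots,k\}$ according to their words on $[n-\lfloor n^\alpha\rfloor,n)$.

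\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and let $n\to\infty$. In (i) and (ii), convergence is that of the
finite-dimensional distributions of processes indexed by $\alpha\in(0,1)$.

\emph{(i)} For any $k$ distinct initial workloads, $\mathcal P_n(\alpha)$ converges
to $\Pi^k(\log(1/\alpha))$.

\emph{(ii)} $N(n-\lfloor n^\alpha\rfloor,n)$ converges to
$\mathcal N(\log(1/\alpha))$.

\emph{(iii)} For $\alpha\in(0,1)$ and $w\ne w'$ in $[0,M]$,
\[
\P\big[|W^w_n-W^{w'}_n|\le n^{-\alpha}\big]\to1-\alpha,\qquad
\P\big[\diam H_n\le n^{-\alpha}\big]\to\prod_{j\ge1}(1-\alpha^j)^3 .
\]
\end{theorem}

In case (b) we condition on the arrivals and treat them as deterministic. Let
$\F_t$ be generated by $(\xi_r,\sigma_r,D_r)_{r<t}$, let $\G_t$ be generated by
$\F_t$ and $(\xi_t,D_t)$, and let $\mathcal E$ be generated by all the
$(\xi_r,D_r)$. All the estimates below, including the $o(1)$ terms, are uniform in
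the initial workloads allowed by the statement, and in case (b) in the arrival
sequence. They can thus be applied from any time $s$, conditionally on $\F_s$. We
do so without further comment.

\subsection{One trajectory}

Put $T_t=\xi_0+\dots+\xi_{t-1}$. In terms of $V_t=T_t+W_t$ and of the deadline
$e_t=T_t+D_t$, the recursion reads $V_{t+1}=V_t+\sigma_t\ind_{\{V_t\le e_t\}}$. Fix
an integer $L$ larger than $M/a$ and $M/(b'-b)$. A refusal lowers $W$ by at least
$a$, and an acceptance raises it by at least $b'-b$. So among $L$ consecutive
customers, at least one is accepted and at least one is refused.

\begin{lemma}\label{lem:dens}
Let $s<t$. Given $\F_s\vee\mathcal E$, the law of $V_t$, restricted to the event
that some customer of $[s,t)$ is accepted, has a density at most $L\|f\|_\infty$.
In particular,
\begin{equation}\label{eq:dens}
\P\big[|W_t-D_t|\le x\mid\F_s\big]\le Cx\qquad\text{for }t\ge s+L .
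\end{equation}
\end{lemma}
\begin{proof}
The last accepted customer $r\in[s,t)$ satisfies $r\ge t-L$. Then
$V_t=V_r+\sigma_r$, and $\sigma_r$ is independent of $\F_r\vee\mathcal E$. Sum over
$r$.
\end{proof}

Let $A_t(x)$ be the event $\{D_t-x<W_t\le D_t\}$.

\begin{lemma}\label{lem:kappa}
There is $\kappa>0$ such that $\P[A_t(x)\mid\F_s]=(\kappa+o(1))x$ as $x\to0$ and
$t-s\to\infty$. In case (b), $\kappa=1/\mu$.
\end{lemma}
\begin{proof}
Let $O$ be the event that $a/2\le e_r-e_{r-1}\le b$ for all $s<r\le t$. We first
work on $O$, given $\F_s\vee\mathcal E$. The service times of the successive
accepted customers are i.i.d. with density $f$, so the values taken by $V$ form a
renewal process started at $V_s$. After a refusal we have $V_{r+1}>e_r$, and this
inequality persists because $b'>b$. The renewal points below $V_t$ are starting
times of services of customers in $[s,t)$, so they are at most $e_{t-1}$. Hence,
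for $t\ge s+L$, $V_t$ is the first renewal point above $e_{t-1}$. The density of
$V_t-e_{t-1}$ thus converges uniformly to that of $\pi$ as $t-s\to\infty$. Since
$e_t-e_{t-1}\in[a/2,b]$, we get
\begin{equation}\label{eq:ordered}
\P[A_t(x)\mid\F_s\vee\mathcal E]=(1/\mu+o(1))\,x\quad\text{on $O$, for }x\le a/2 .
\end{equation}
In case (b), $O$ always holds and the proof is complete.

In case (a), $O$ contains the event $\{D_s\ge D_{s+1}\ge\dots\ge D_t\ge D_s-a/2\}$,
which has positive probability. For a fixed large $t-s$, the conditional laws of
$W_t$ from any two starting points are within $1/2$ in total variation on $O$. So
the Markov chain $W$ is uniformly ergodic. Let $h(x)$ be the stationary probability
of $A_t(x)$. Applying \eqref{eq:dens} to the last $L$ steps gives
$\P[A_t(x)\mid\F_s]=h(x)+O(xe^{-c(t-s)})$, and \eqref{eq:ordered} gives $h(x)\ge cx$
for small $x$. It remains to show that $h(x)/x$ converges. Start the chain in
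equilibrium, take $t=2L$, and decompose according to the last customer accepted
before $t$:
\[
h(x)=\sum_{r=L}^{t-1}\E\Big[\ind_{\{V_r\le e_r\}}\int_{e_t-x}^{e_t}
\ind_{\{v>e_{r'}\text{ for }r<r'<t\}}\,f(v-V_r)\,dv\Big].
\]
The inner indicator is constant for $v$ just below $e_t$. By Lemma \ref{lem:dens},
$e_t-V_r$ is a.s. a Lebesgue point of $f$. We conclude by bounded convergence.
\end{proof}

\begin{lemma}\label{lem:hold}
Let $0<x\le M$, and let $R$ be the least $u\ge L$ such that $A_{s+u}(x)$ occurs.
Given $\F_s$, for all $u\ge0$,
\[
\P[R\le u]\le Cxu,\qquad \P[R\ge u]\le Ce^{-cxu},\qquad
\P[R\ge u]=e^{-\kappa xu}+o(1),
\]
where $o(1)\to0$ as $x\to0$, uniformly in $u$. Consequently $\E[R]\le C/x$, and
$\E[R]\sim1/(\kappa x)$ as $x\to0$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:dens}. For small $x$, cut time into periods,
each made of a buffer of $\lceil x^{-1/4}\rceil$ steps followed by a window of
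$\lceil x^{-1/2}\rceil$ steps. Condition on the past at the start of a period. On
$A_t(x)$ customer $t$ is accepted, so Lemma \ref{lem:dens} gives
$\P[A_t(x)\cap A_{t'}(x)]\le Cx^2$ for $t<t'$ in the window. By Lemma
\ref{lem:kappa} and Bonferroni's inequalities, some $A_t(x)$ occurs in the window
with probability $(\kappa+o(1))\sqrt x$. So none occurs in the first $j$ windows
with probability $\exp(-(\kappa+o(1))j\sqrt x)$. This gives the second bound for
small $x$, and then for all $x\le M$ since $R$ is non-increasing in $x$. Some
$A_t(x)$ with $t\ge s+L$ occurs in the first $j$ buffers with probability at most
$Cjx^{3/4}$. This gives the third estimate when $xu$ is bounded. When $xu$ is
large, both of its sides are small.
\end{proof}

\section{Two initial workloads}\label{sec:two}

Take two trajectories, with \emph{gap} $X_t=|W_t-W'_t|$ and $X_0>0$. They
\emph{split} at $t$ if exactly one of them accepts customer $t$, that is, if
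$A_t(X_t)$ occurs for the lower one. This event belongs to $\G_t$, and
\begin{equation}\label{eq:jump}
X_{t+1}=|X_t-\sigma_t|\ \text{ at a split},\qquad X_{t+1}=X_t\ \text{ otherwise}.
\end{equation}
We shall often use the fact that, at a split, $X_{t+1}$ has a density at most
$2\|f\|_\infty$ given $\G_t$. In particular the gap a.s. never vanishes.

Let $R_s$ be the variable of Lemma \ref{lem:hold} for $x=X_s$ and for the
trajectory that is lower at time $s$. The first split from time $s$ on occurs no
later than $s+R_s$. It occurs exactly then, unless it occurs in $[s,s+L)$. Hence
\begin{equation}\label{eq:nosplit}
\P\big[\text{no split in }[s,s+u)\mid\F_s\big]\le Ce^{-cuX_s}.
\end{equation}
Let $\tau_1<\tau_2<\dots$ be the splits, and let $K_m$ be their number in $[0,m)$.
By \eqref{eq:jump}, the successive gaps $Y_0=X_0$, $Y_j=X_{\tau_j+1}$ form the chain
of Lemma \ref{lem:chain}. A split at $t$ is called \emph{short} if the next one
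occurs in $(t,t+L]$.

\begin{lemma}\label{lem:tools}
\emph{(i)} For $t\ge L$, $\P[\text{short split at }t,\ X_{t+1}\le x]\le Cx^2$.

\emph{(ii)} For $m\ge2$ and integrable $g\ge0$ vanishing outside $[0,b']$,
\[
\E\sum_{j\le K_m}g(Y_j)=\big(\E[K_m]/\mu+O(\log m)\big)\int g .
\]

\emph{(iii)} For each $\eta>0$ there is $C_\eta$ such that
$\P[\tau_j\le C_\eta(1/X_0+j\log j)]\ge1-\eta$ for all $j\ge2$.
\end{lemma}
\begin{proof}
\emph{(i)} Say that $W'$ refuses customer $t$ and that the next split is at
$r\in(t,t+L]$. Then $|X_t-\sigma_t|\le x$ and $|V'_r-e_r|\le x$. The first event has
probability at most $Cx$ given $\F_t\vee\mathcal E$. If $W'$ accepts nobody in
$(t,r)$, the second reads $|V'_t-e_r|\le x$. This event belongs to
$\F_t\vee\mathcal E$ and has probability at most $Cx$ by Lemma \ref{lem:dens}.
Otherwise the same lemma, applied from time $t+1$, supplies the second factor $Cx$.

\emph{(ii)} Take $r=\lceil C\log m\rceil$ with $C$ large. Since
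$\{j\le K_m\}\in\G_{\tau_j}$, Lemma \ref{lem:chain} gives
$\E\sum_{j\le K_m}g(Y_{j+r})=(\E[K_m]/\mu+O(1))\int g$. This sum differs from the
one in the statement by $\sum_{i\le r}(g(Y_{K_m+i})-g(Y_i))$. As $\tau_{K_m+i}$ and
$\tau_i$ are stopping times, each of these $2r$ terms has mean at most $C\int g$.

\emph{(iii)} We have $\E[\tau_1]\le C/X_0$. For small $\eta'$ we have
$\P[\min_{1\le i<j}Y_i<\eta'/j]\le C\eta'$ and
$\E[(\tau_{i+1}-\tau_i)\ind_{\{Y_i\ge\eta'/j\}}]\le C\int_{\eta'/j}^M dx/x$. Apply
Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:K}
As $m\to\infty$, $\E[K_m]\le(\kappa\mu+o(1))\,m/\log m$, with equality if
$X_0\ge(\log m)/m$. In case (b), $\kappa\mu=1$.
\end{proposition}
\begin{proof}
Let $B=[(\log m)/m,1/\log m]$, so that $\int_Bdx/x\sim\log m$, and let
\[
S=\E\sum_{j\le K_m}(\tau_{j+1}-\tau_j)\ind_B(Y_j).
\]
We have $\tau_{j+1}-\tau_j\le1+R_{\tau_j+1}$, with equality unless the split is
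short. Whether a split at $t$ is short is determined by $\F_{t+1+L}$, and
$\E[R_{t+1}\mid\F_{t+1+L}]\le C/X_{t+1}$. So replacing $\tau_{j+1}-\tau_j$ by
$1+R_{\tau_j+1}$ changes $S$ by at most
\[
C\sum_{t<m}\E\big[X_{t+1}^{-1};\ \text{short split at }t,\ X_{t+1}\in B\big]
\le C\log m+Cm/\log m .
\]
The first term accounts for $t<L$. The second comes from Lemma \ref{lem:tools}(i)
and a dyadic decomposition of $B$. Lemmas \ref{lem:hold} and \ref{lem:tools}(ii)
now give
\[
S=(1+o(1))\,\E[K_m]\,\frac{\log m}{\kappa\mu}+o(m).
\]
Since $S\le m+\E[R_m\ind_B(X_m)]=m+o(m)$, the upper bound follows. Conversely,
\[
m\le\E[\tau_1]+S+C\,\E[K_m]\int_{[0,M]\setminus B}\Big(m\wedge\frac1x\Big)dx
\le \frac C{X_0}+S+C\,\E[K_m]\log\log m .
\]
So $S\ge m-o(m)$ when $X_0\ge(\log m)/m$.
\end{proof}

\begin{lemma}\label{lem:upper}
For $m\ge2$, $t\le m$ and every Borel set $B\subset[0,m^{-1/2}]$,
\[
\P[X_t\in B]\le C\ind_B(X_0)e^{-ctX_0}
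+\frac C{\log m}\int_B\Big(m\wedge\frac1x\Big)dx .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:nosplit}, the first term covers the case where there is no split
before $t$. A last split at $r$ contributes at most
$C\,\P[\text{split at }r]\int_Be^{-cx(t-r)}dx$. By Proposition \ref{prop:K}, a
stretch of $\lceil\sqrt m\rceil$ steps contains at most $C\sqrt m/\log m$ splits on
average. Summing over such stretches gives, for $x\le m^{-1/2}$,
\begin{equation}\label{eq:sum}
\sum_{r<t}\P[\text{split at }r]\,e^{-cx(t-r)}
\le\frac C{\log m}\Big(m\wedge\frac1x\Big).\qedhere
\end{equation}
\end{proof}

Suppose that $X_0\ge(\log m)/m$. Then, uniformly in $t\in[m/2,m]$ and for fixed
$\beta\in(0,1/2]$,
\begin{equation}\label{eq:small}
\P[X_t\le m^{-1+\beta}]\le C\beta+o(1),\qquad \P[X_t\le(\log m)/m]=o(1).
\end{equation}
With \eqref{eq:nosplit}, the second estimate shows that
\begin{equation}\label{eq:late}
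\P\big[\text{no split in }[2m/3,m)\big]=o(1).
\end{equation}
In the next two lemmas, $\delta\in(0,1/10]$ is fixed and $\eps=\eps_m$ is a sequence
of the form $m^{-1+\delta+o(1)}$. The constants do not depend on $\delta$.

\begin{lemma}\label{lem:one}
If $X_0\ge(\log m)/m$, then $|\P[X_m\le\eps]-\delta|\le C\delta^2+o(1)$.
\end{lemma}
\begin{proof}
Let $B=[(\log m)/m,\eps]$ and $\ell=\lfloor m^{1-2\delta}\rfloor$. Let
$I_i=[m-i\ell,m-(i-1)\ell)$ for $1\le i\le m/(2\ell)$. Decompose according to the
last split before $m$. Short splits contribute at most $Cm\eps^2=o(1)$, so
\eqref{eq:small} and \eqref{eq:late} give
\[
\P[X_m\le\eps]=o(1)+\sum_i\sum_{t\in I_i}
\P\big[\text{split at }t,\ X_{t+1}\in B,\ R_{t+1}\ge m-t-1\big].
\]
Uniformly in $x\in B$ we have $x\ell\to0$ and $xm\to\infty$. Let $t\in I_i$ and
$X_{t+1}=x\in B$. By Lemma \ref{lem:hold}, the probability of
$\{R_{t+1}\ge m-t-1\}$ given $\F_{t+1}$ lies between the two functions
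\[
g_i^\pm(x)=\big[e^{-\kappa xi\ell}\pm(\eta_m\wedge Ce^{-cxi\ell})\big]^+ ,
\]
for some $\eta_m\to0$. Comparing with an integral,
$\ell\sum_ig^\pm_i(x)=(1+o(1))/(\kappa x)$ uniformly on $B$.

By \eqref{eq:small}, the gap at the start of $I_i$ is at least $(\log\ell)/\ell$
with probability at least $1-C\delta-o(1)$. By Proposition \ref{prop:K}, the mean
number of splits in $I_i$ is therefore $(1+O(\delta)+o(1))\kappa\mu\ell/\log m$.
Apply Lemma \ref{lem:tools}(ii) in each $I_i$ to $g_i^\pm\ind_B$. This yields
\[
\P[X_m\le\eps]=o(1)+\frac{1+O(\delta)+o(1)}{\log m}\int_B\frac{dx}x
=\delta+O(\delta^2)+o(1).\qedhere
\]
\end{proof}

\section{Finitely many initial workloads}\label{sec:finite}

Write $X^{ij}$ for the gap between trajectories $W^i$ and $W^j$. We have to show
that two pairs rarely come close in the same period. The difficulty is that all
trajectories use the same service times. If two pairs have nearly equal gaps, a
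single customer can close both.

\begin{lemma}\label{lem:two}
Consider two different pairs of trajectories, possibly with a common member.
Suppose that the three or four trajectories involved start at mutual distances at
least $(\log m)/m$. The probability that both pairs have a gap at most $\eps$ at
time $m$ is at most $C\delta^2+o(1)$.
\end{lemma}
\begin{proof}
Consider the linear forms $W^i-W^j$ and $W^i-W^j-W^k+W^l$, with distinct indices.
Let $\mathcal D_t$ be the event that one of them has modulus at most $2\eps$ at
time $t$. Each form $Z$ satisfies $Z_{t+1}=Z_t+\zeta_t\sigma_t$, where $\zeta_t$ is
a $\G_t$-measurable integer. So
\begin{equation}\label{eq:enter}
\P[\zeta_t\ne0,\ |Z_{t+1}|\le2\eps]\le C\eps .
\end{equation}

\emph{Step 1: $\P[\mathcal D_s]\le C\delta+o(1)$ for $s\in[m/2,m]$.}
Forms with two terms are covered by \eqref{eq:small}. Let $Z=W^1-W^2-W^3+W^4$ and
$\ell=\lfloor m^{1-2\delta}\rfloor$. As $\ell\eps\to0$, by \eqref{eq:enter} it is
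enough to consider the event that $|Z_s|\le2\eps$ and $\zeta_t=0$ for all
$t\in[s-\ell,s)$. Put
\[
p=X^{12}+X^{34},\qquad q=X^{13}+X^{24}.
\]
When $\zeta_t=0$ there are three possibilities: all four trajectories take the same
decision, or $D_t$ separates $\{1,3\}$ from $\{2,4\}$, or it separates $\{1,2\}$
from $\{3,4\}$. In the second case, $q_{t+1}=q_t\le\sum_i|W^i_t-D_t|=p_t$. The third
case is symmetric. So, on our event, $p\wedge q$ is non-increasing on $[s-\ell,s]$.

Let $\rho=m^{-1+4\delta}$. We claim that, with probability $1-o(1)$,
$X^{12}\le\rho$ at some time in $[s-\ell,s]$. Indeed, if $X^{12}_{s-\ell}>\rho$,
then by Lemma \ref{lem:tools}(iii) this pair splits at least
$j=\lfloor m^{1-3\delta}\rfloor$ times in $[s-\ell,s)$, with probability $1-o(1)$.
By Lemma \ref{lem:chain}, there is a fixed $r$ such that $\P[Y_r\le\rho]\ge c\rho$
from any starting point. Since $j\rho\to\infty$, the claim follows.

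At such a time, and on our event, $X^{34}\le\rho+2\eps$. Hence
$X^{12}_s\wedge X^{13}_s\le p_s\wedge q_s\le2\rho+2\eps$. By \eqref{eq:small} with
$\beta=5\delta$, this has probability at most $C\delta+o(1)$.

\emph{Step 2.} Suppose that both gaps are at most $\eps$ at time $m$. Let $t$ be the
last time before $m$ at which either pair splits. By \eqref{eq:late} we may assume
that $t\ge2m/3$. Then $\mathcal D_t$ holds. If only one pair splits at $t$, this is
because the other gap is already at most $\eps$. If both split, both gaps are within
$\eps$ of $\sigma_t$. Each gap is a refusing workload minus an accepting one, so
their difference is one of our forms. It is thus enough to bound, for each of the
two pairs,
\begin{equation}\label{eq:double}
\sum_{2m/3\le t<m}\P[\mathcal D_t,\text{ the pair splits at }t]
\int_0^\eps e^{-cx(m-t)}dx .
\end{equation}
Take a stretch of $\ell'=\lceil\sqrt m\rceil$ steps starting at $s\in[m/2,m]$, and
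distinguish whether $\mathcal D_s$ holds or not. By Proposition \ref{prop:K},
\eqref{eq:enter} and Step 1, the probabilities in \eqref{eq:double} sum over this
stretch to at most
\[
\P[\mathcal D_s]\,\frac{C\ell'}{\log m}+\ell'\cdot C\eps\ell'
\le(C\delta+o(1))\frac{\ell'}{\log m}.
\]
Summing over stretches as in \eqref{eq:sum}, we bound \eqref{eq:double} by
\[
\frac{C\delta+o(1)}{\log m}\int_0^\eps\Big(m\wedge\frac1x\Big)dx
\le C\delta^2+o(1).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:finite}
Theorem \ref{thm:main}(i) holds. Moreover, for fixed $k$, $i$ and $\alpha\in(0,1)$,
and uniformly over all choices of $k$ initial workloads,
\begin{equation}\label{eq:dom}
\P[\mathcal P_n(\alpha)\text{ has more than $i$ blocks}]
\le\P[\mathcal N(\log(1/\alpha))>i]+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Choose a finite sequence $1=\alpha_0>\alpha_1>\dots>\alpha_{j^*}>0$ which contains
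the exponents of interest, ends with the smallest of them, and satisfies
$\delta_j:=1-\alpha_{j+1}/\alpha_j\le\delta\le1/10$. Let
$m_j=\lfloor n^{\alpha_j}\rfloor$ and $t_j=n-m_j$. At time $t_j$, call a pair
\emph{close} if its gap is at most $1/(m_j\log n)$, and \emph{far} if its gap is at
least $(\log n)^2/m_j$. Let $\mathcal Q_j$ be the partition generated by the close
pairs. It is $\F_{t_j}$-measurable.

Let $j\ge1$. By Lemma \ref{lem:upper}, applied between $t_{j-1}$ and $t_j$, a given
pair is neither close nor far with probability $o(1)$. If a close pair splits in
$[t_j,n)$, then at its first split both members are within $1/(m_j\log n)$ of $D_t$.
By \eqref{eq:dens}, this has probability at most $C/\log n$. By
\eqref{eq:nosplit}, a far pair fails to split in $[t_j,n)$ with probability $o(1)$.
So, with probability $1-o(1)$, we have $\mathcal Q_j=\mathcal P_n(\alpha_j)$ and
members of different blocks are far.

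Condition on $\F_{t_j}$ and choose one representative in each block of
$\mathcal Q_j$. Apply Lemmas \ref{lem:one} and \ref{lem:two} with $m=m_j-m_{j+1}$
and $\eps=1/(m_{j+1}\log n)=m^{-1+\delta_j+o(1)}$. A given pair of representatives
is close at time $t_{j+1}$ with probability $\delta_j+O(\delta_j^2)+o(1)$. Two given
pairs are both close with probability $O(\delta_j^2)+o(1)$. Since
$\mathcal P_n(\alpha_{j+1})$ is coarser than $\mathcal P_n(\alpha_j)$, it is
determined by its restriction to the representatives. Now compare the law of
$\mathcal Q_{j+1}$ given $\F_{t_j}$ with that of the coalescent run from
$\mathcal Q_j$ for the time $\log(\alpha_j/\alpha_{j+1})=\delta_j+O(\delta_j^2)$. We
have shown that their mean distance in total variation is at most
$C_k\delta_j^2+o(1)$. These errors add up to at most
$C_k\delta\log(1/\alpha_{j^*})+o(1)$.

For fixed distinct initial workloads, all pairs are far at time $t_0=0$ when $n$ is
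large, so the step $j=0$ is covered as well. Letting $n\to\infty$ and then
$\delta\to0$ proves Theorem \ref{thm:main}(i). For arbitrary initial workloads,
start the comparison at $j=1$. Whatever $\mathcal Q_1$ is, the coalescent started
from it has stochastically at most $\mathcal N(\log(\alpha_1/\alpha))$ blocks after
the time $\log(\alpha_1/\alpha)$. Letting $\delta\to0$ gives \eqref{eq:dom}.
\end{proof}

\section{All initial workloads}\label{sec:all}

Proposition \ref{prop:finite} leaves open the possibility that small sets of initial
workloads stay away from the main clusters. We now rule this out.

\subsection{Counting words}

The workloads at time $s$ that produce a given word on $[s,t)$ form an interval,
which we call a \emph{cell}. Indeed, each letter imposes a condition $w\le w_0$ or
$w>w_0$. On a cell, the map $W_s\mapsto W_t$ is a translation.

\begin{lemma}\label{lem:cuts}
Start trajectories at time $0$ from all points of a closed interval $I\subset[0,M]$
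of length $x$, and let $m\ge L$. Their number of words on $[0,m)$ exceeds their
number of words on $[0,L)$ by a random variable of mean at most $Cxm$.
\end{lemma}
\begin{proof}
Customer $t\ge L$ cuts a cell in two only if the cell contains a point $w$ with
$W^w_t=D_t$. By \eqref{eq:dens}, the left end of $I$ is a.s. not such a point. For
any other such point and for small $y$, the interval $(w-y,w]$ lies in the same
cell, and is mapped onto $(D_t-y,D_t]$. So the number of these points is at most
$\liminf_{y\to0}y^{-1}\mathrm{Leb}\{w\in I:D_t-y<W^w_t\le D_t\}$. By Fatou's lemma
and \eqref{eq:dens}, its mean is at most $Cx$.
\end{proof}

By \eqref{eq:nosplit}, we can fix $\lambda\ge1$ such that, for every $m$, a pair
with gap at least $\lambda/m$ splits within $m/2$ steps with probability at least
$3/4$. Let $Q(t,m)$ be the largest cardinality of a subset of $H_t$ whose points are
at mutual distances at least $\lambda/m$. Then $Q(t,m)\le(M+1)m$, and there is a
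constant $C_1$ such that
\begin{equation}\label{eq:pack}
\tfrac34\,Q(t,m)\le\E[N(t,t+m)\mid\F_t]\le C_1Q(t,m).
\end{equation}
For the lower bound, count the consecutive points of a largest such subset that have
different words, and recall that cells are intervals. For the upper bound, cover
$H_t$ by $Q(t,m)$ intervals of length at most $2\lambda/m$ and use Lemma
\ref{lem:cuts}.

The difference $N(u,n)-N(u+1,n)$ is the number of words on $[u+1,n)$ that are
produced both by a trajectory accepting customer $u$ and by one refusing him. In
particular, $N(u,n)$ is non-increasing in $u$. The next lemma bounds its decrease
from below.

\begin{lemma}\label{lem:loss}
There are constants $\Lambda$ and $Q_*$ with the following property. Let $m=n-t$,
$Q=Q(t,m)$ and $\ell=\lceil\Lambda m/Q\rceil$. On the event $\{Q\ge Q_*\}$, we have
$\ell\le m/2$ and
\[
\E[N(t,n)-N(t+\ell,n)\mid\F_t]\ge cQ/\log m .
\]
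\end{lemma}
\begin{proof}
We work given $\F_t$. We choose $\Lambda$ large, then $\gamma\le1/4$ small, and then
$Q_*$ large. Since $Q\le(M+1)m$, a large $\Lambda$ makes $\ell$ large, and a large
$Q_*$ makes $m$ large and $\ell\le m/2$. Among $Q$ points of $H_t$ at mutual
distances at least $\lambda/m$, select the $k=\lfloor\gamma Q\rfloor$ lowest and the
$k$ highest, and follow their trajectories. A \emph{cross pair} has one member in
each group. There are $k^2$ cross pairs, and each has $1/X_t\le2m/Q\le2\ell/\Lambda$.

\emph{Step 1: many splits.} Call a split at $u$ \emph{good} if $X_u$ belongs to
$J=[z-d/2,z+d/2]$. Note that $\pi(J)>0$. By Lemma \ref{lem:tools}(iii) with
$\eta=1/4$, a cross pair splits at least $j=\lfloor\ell/(2C_{1/4}\log\ell)\rfloor$
times in $[t,t+\ell)$ with probability at least $3/4$. By Lemma \ref{lem:chain} and
Chebyshev's inequality, at least $\pi(J)j/2$ of its first $j$ splits are good with
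probability at least $3/4$. So, with probability at least $1/2$, it has at least
$c\ell/\log m$ good splits in $[t+L,t+\ell)$.

Call a selected trajectory \emph{isolated} at time $u$ if it has stayed at distance
at least $\lambda/m$ from the other $2k-1$ during $[t,u]$. By \eqref{eq:jump}, it
loses this property by time $t+\ell$ with probability at most
$Ck\ell\lambda/m\le C\gamma\lambda(\Lambda+M+1)\le1/8$. An \emph{attempt} is a cross
pair together with a time $u\in[t+L,t+\ell)$ at which the pair has a good split and
both its members are isolated. The mean number of attempts is at least
$ck^2\ell/\log m$.

\emph{Step 2: many successes.} By Lemma \ref{lem:hold}, we can fix $c_1<1/2$ such
that $\P[R_s\le m\mid\F_s]\le1/4$ whenever $X_s\le c_1/m$. An attempt at time $u$ is
a \emph{success} if the following four conditions hold.
\begin{enumerate}
\item $X_{u+1}\le c_1/m$.
\item $R_{u+1}>m$.
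\item Among the selected trajectories that are isolated at $u$ and refuse customer
$u$, consider the nearest one below the refusing member of the pair. If it exists,
it splits from that member during $[u+1,n)$.
\item The split at $u$ is not short.
\end{enumerate}
Given $\G_u$, condition 1 has probability at least $c/m$, because $X_u\in J$. On
that event and given $\F_{u+1}$, conditions 2 and 3 each have probability at least
$3/4$. By Lemma \ref{lem:tools}(i), the mean number of attempts satisfying 1 but not
4 is at most $Ck^2\ell/m^2$. The mean number of successes is therefore at least
\[
\frac{ck^2\ell}{m\log m}-\frac{Ck^2\ell}{m^2}\ge\frac{cQ}{\log m}.
\]

\emph{Step 3: each success removes a word.} By 2 and 4, the two members of a pair
that succeeds at $u$ have the same word on $[u+1,n)$, while they differ on customer
$u$. Two isolated trajectories that accept customer $u$ are still at least
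$\lambda/m>2c_1/m$ apart at time $u+1$. So, by 1, different successes at $u$ have
different refusing members. By 3, and since cells are intervals, these members have
different words on $[u+1,n)$. Hence $N(u,n)-N(u+1,n)$ is at least the number of
successes at $u$. Sum over $u$.
\end{proof}

\begin{proposition}\label{prop:down}
For $0<\delta<1$,
$\limsup_n\E\big[N(n-\lfloor n^{1-\delta}\rfloor,n)\big]\le C/\delta$.
\end{proposition}
\begin{proof}
Let $\nu_t=\E[N(t,n)]$ and $m=n-t$. By \eqref{eq:pack}, we have $\nu_t\le Cm$ and
$\E[Q;\,Q\ge\nu_t/(2C_1)]\ge\nu_t/(2C_1)$. Suppose that $\nu_t\ge\nu_*$, where
$\nu_*\ge2C_1Q_*$ is a large constant. Then
$\ell=\lceil2C_1\Lambda m/\nu_t\rceil$ satisfies $\ell\le m/2$ and
$\ell\le Cm/\nu_t$. Lemma \ref{lem:loss} and the monotonicity of $N(\cdot,n)$ give
$\nu_{t+\ell}\le\nu_t(1-c/\log n)$. Hence
\[
\frac1{\nu_{t+\ell}}-\frac1{\nu_t}\ge\frac c{\nu_t\log n}\ge\frac{c\,\ell}{m\log n}
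\ge\frac c{\log n}\log\frac m{m-\ell}.
\]
Iterate from $t=0$ until $\nu_t<\nu_*$ or $m<2n^{1-\delta}$. In the latter case the
inequalities add up to $1/\nu_t\ge c\log(n^\delta/2)/\log n$. In both cases
$m\ge n^{1-\delta}$ when we stop, and we conclude by monotonicity.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (ii)]
Write $N_n=N(n-\lfloor n^\alpha\rfloor,n)$. Choose $\delta>0$ and $\beta$ with
$\alpha<\alpha/(1-\delta)<\beta<1$. Put $m=\lfloor n^{1-\delta}\rfloor$,
$m'=\lfloor n^{1-\delta/2}\rfloor$ and $s=n-m$. Proposition \ref{prop:down}, with
final time $s+m'\ge n$, and \eqref{eq:pack} show that $Q=Q(s,m')$ has bounded mean.

Cover $H_s$ by $Q$ intervals of length at most $2\lambda/m'$. As $m/m'\to0$, Lemma
\ref{lem:cuts} shows that, with probability $1-o(1)$, within each of these intervals
the word on $[s,n)$ is determined by its first $L$ letters. For each interval and
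each word on $[s,s+L)$ that it produces, choose one trajectory, in an
$\F_{s+L}$-measurable way. There are at most $2^LQ$ of them, which is a tight
number. With probability $1-o(1)$ they produce all the words counted by $N_n$. Apply
\eqref{eq:dom} to them from time $s+L$, with exponent $\beta$. Since
$(m-L)^\beta\ge n^\alpha$ for large $n$, we get
$\limsup_n\P[N_n>i]\le\P[\mathcal N(\log(1/\beta))>i]$. Letting $\delta\to0$ and
$\beta\to\alpha$,
\begin{equation}\label{eq:upperN}
\limsup_n\P[N_n>i]\le\P[\mathcal N(\log(1/\alpha))>i]\qquad\text{for all }i .
\end{equation}

Now fix $k$ distinct initial workloads, and let $N^k_n\le N_n$ be the number of
blocks of $\mathcal P_n(\alpha)$. For every $i_0$,
\[
\P[N_n\ne N^k_n]\le\P[N_n>i_0]+\sum_{i<i_0}\big(\P[N_n>i]-\P[N^k_n>i]\big).
\]
By (i) and \eqref{eq:upperN}, it follows that
$\lim_k\limsup_n\P[N_n\ne N_n^k]=0$. This holds for each $\alpha$, so the joint
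convergence in (i) carries over to (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
Start trajectories either from $\{w,w'\}$ or from $[0,M]$, and let $\Delta_n$ be the
diameter of the set of their values at time $n$. Accordingly, let $\psi(\beta)$ be
$1-\beta$ or $\prod_j(1-\beta^j)^3$. Let $E_\beta$ be the event that they all have
the same word on $[n,n+\lfloor n^\beta\rfloor)$. The length of this interval is
$(n+\lfloor n^\beta\rfloor)^{\beta+o(1)}$, and $\psi$ is continuous. So (i), (ii)
and \eqref{eq:jacobi} give $\P[E_\beta]\to\psi(\beta)$.

Let $\beta<\alpha$. If $\Delta_n\le n^{-\alpha}$ and $E_\beta$ fails, then
$|W^w_t-D_t|\le n^{-\alpha}$ at the first time $t\ge n$ of disagreement. By
\eqref{eq:dens}, this has probability at most $Cn^{\beta-\alpha}$. Now let
$\beta>\alpha$. If $\Delta_n>n^{-\alpha}$, choose at time $n$ two trajectories whose
gap exceeds $n^{-\alpha}$. By \eqref{eq:nosplit},
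$\P[\Delta_n>n^{-\alpha},E_\beta]\to0$. Letting $\beta\to\alpha$ from both sides
gives $\P[\Delta_n\le n^{-\alpha}]\to\psi(\alpha)$.
\end{proof}

\section{Application to the backwards scheme}\label{sec:appli}

We return to the setting of \cite{M08}, where the input is indexed by $\mathbb Z$
and is stationary under a shift $\theta$. Loynes' sequence $W^w_n\circ\theta^{-n}$
is the workload found by customer $0$ when customer $-n$ finds $w$.

\begin{corollary}
Assume (H1)--(H3) and stationarity. Then $W^w_n\circ\theta^{-n}$ converges a.s.,
uniformly in $w\in[0,M]$, to the unique $[0,M]$-valued solution $W$ of
\[
W\circ\theta=\left[W+\sigma_0\ind_{\{W\le D_0\}}-\xi_0\right]^+ .
\]
For each $w\in[0,M]$, a.s. $W^w_n\ne W\circ\theta^n$ for all $n$, so there is no
coupling. For $0<\alpha<1$,
\begin{align*}
\P\big[|W^w_n\circ\theta^{-n}-W|\le n^{-\alpha}\big]&\to1-\alpha,\\
\P\Big[\sup_{w\le M}|W^w_n\circ\theta^{-n}-W|\le n^{-\alpha}\Big]
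&\to\prod_{j\ge1}(1-\alpha^j)^3 .
\end{align*}
\end{corollary}
\begin{proof}
The sets $H_n\circ\theta^{-n}$ decrease. By Theorem \ref{thm:main}(iii), their
diameters tend to $0$ in probability, hence a.s. This defines $W$. The bounds of
Lemma \ref{lem:dens} pass to the limit, so $W$ has no atom and $W\ne D_0$ a.s. The
map \eqref{eq:rec} is thus a.s. continuous at $W$, and $W$ is a solution. Any
$[0,M]$-valued solution belongs to all the sets $H_n\circ\theta^{-n}$, which gives
uniqueness.

The sequence $W\circ\theta^n$ is the trajectory started from $W$, and $W\neq w$ a.s.
Moreover $W$ is independent of the input from time $0$ on (given the arrivals, in
case (b)). Conditionally on $W$, \eqref{eq:jump} shows that there is no coupling,
and Theorem \ref{thm:main}(iii) gives the first limit. The supremum in the second
limit lies between the diameter of $H_n\circ\theta^{-n}$ and half of it. The factor
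$2$ does not matter, since the limit in Theorem \ref{thm:main}(iii) is continuous in
$\alpha$.
\end{proof}

\end{document}
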